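# On approximating exchangeable copulas by mixtures of Archimedean copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of Archimedean copulas are widely used as flexible models of dependence. Khaled and Kohn showed that they cannot approximate a copula that is not exchangeable. This article examines how far that negative result extends to exchangeable targets.

We prove that no elliptical copula having a correlation parameter other than $0$ and $\pm1$ is a uniform limit of such mixtures, whatever the dimension and the generators. For equicorrelated Gaussian and Student copulas with fixed parameters and correlation in $(0,1)$, the $L_1$ error of the best mixture tends to its largest possible value as the dimension grows. These failures are due entirely to the positivity of the weights: when negative weights are allowed, every exchangeable copula density can be approximated in $L_1$. For a bivariate Gaussian copula with $0<|\rho|<1$, and with all bivariate generators admitted, the least total absolute weight giving uniform error $\varepsilon$ has exact order $\sqrt{\log(1/\varepsilon)}$.

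## 1. Introduction

The aim of this article is to find out what, apart from symmetry, limits approximation by mixtures of Archimedean copulas. Khaled and Kohn (2017, Proposition 2) observed that a mixture $\pi_1G_1+\cdots+\pi_RG_R$ of Archimedean copulas is exchangeable, so that its distance from a non-exchangeable target is at least some $\varepsilon>0$. They gave a parallel argument for mixtures of elliptical copulas, based on radial symmetry.

Their argument says nothing about an exchangeable target. In particular, it does not say whether the first of their two families can approximate the second, although every bivariate elliptical copula is exchangeable. It also never uses the positivity of the weights. We address both points.

First, Theorem 1 shows that the lower bound holds for every elliptical copula with a correlation parameter outside $\{0,\pm1\}$, with no regularity assumption on the radial distribution or on the generators. For the completely monotone generators considered by Khaled and Kohn, the only elliptical copulas that can be approximated are independence and comonotonicity. For equicorrelated Gaussian and Student copulas with correlation in $(0,1)$, Theorem 2 shows that the $L_1$ error tends to $2$ as the dimension grows.

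Second, Theorem 3 shows that the symmetry argument is optimal among arguments that ignore the sign of the weights. Signed mixtures approximate a copula density in $L_1$ exactly when it is exchangeable. Theorem 4 gives matching lower and upper bounds on the size of the weights needed for a correlated bivariate Gaussian copula.

We now describe the closest earlier work. Bivariate Archimedean copulas are Schur-concave (see Durante and Sempi, 2003), and so are limits of their mixtures. The converse is false. Trutschnig and Úbeda-Flores (2026) show that such limits put no mass on a chain outside the main diagonal, and that they form a Z-set, hence a nowhere dense set, among the Schur-concave copulas. They also discuss an earlier counterexample, which uses the extremality of shuffles. None of these criteria excludes the bivariate Gaussian copula, which is Schur-concave and has a smooth positive density.

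Charpentier and Segers (2009) classify the tails of a single Archimedean copula, but tail behavior does not in general pass to uniform limits of mixtures. Pan, Nieto-Barajas and Craiu (2024) fit nonparametric mixtures of Archimedean copulas to data from a Gaussian copula with correlation $0.7$. Theorem 1 shows that such models are misspecified however the mixing distribution is chosen. For mixtures of Gaussian copulas, Klötergens et al. (2026) give an obstruction beyond symmetry: the density at the center of the cube is at least one. We know of no earlier description of the linear span of the Archimedean copulas.

Section 2 derives an inequality satisfied by all Archimedean mixtures and applies it to elliptical copulas. Section 3 lets the dimension grow. Section 4 treats signed mixtures, and Section 5 concludes. The proofs are in Appendix A.

## 2. Approximation properties of mixtures of Archimedean copulas

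### 2.1. Characterization of Archimedean copulas

A generator is a continuous nonincreasing function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$, strictly decreasing where it is positive. An Archimedean copula in dimension $M\ge2$ is a copula of the form
$$G(\boldsymbol u)=\psi\big(\psi^{-1}(u_1)+\cdots+\psi^{-1}(u_M)\big).$$
By McNeil and Nešlehová (2009), its generator is convex and $G$ is the distribution of
$$\big(\psi(\Lambda S_1),\dots,\psi(\Lambda S_M)\big),\qquad\text{where }\psi(t)=\Pr(\Lambda S_1>t).\tag{1}$$
Here $\boldsymbol S$ is uniform on the unit simplex and $\Lambda>0$ is independent of $\boldsymbol S$. The margins of $G$ are Archimedean with the same generator.

We call $G$ a *frailty copula* if $\psi$ is completely monotone, that is, if $\psi(t)=E e^{-Dt}$ for a positive random variable $D$.

Let $\mathcal A_M$ be the closure of the set of finite mixtures of Archimedean copulas in the uniform norm $\|\cdot\|_\infty$ on distribution functions. It is compact and convex, and it contains all infinite mixtures. The uniform distance between two copulas is at most the $L_1$ distance between their densities. Hence a density whose copula is outside $\mathcal A_M$ cannot be approximated in $L_1$ or in $L_\infty$ either.

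For a bivariate copula $C$, we write $(X,Y)$ for a pair such that $(1-X,1-Y)$ has distribution $C$.

**Proposition 1.** *Let $C\in\mathcal A_2$. Then $(X,Y)$ can be coupled with a random variable $Z\in[0,1]$ such that*
$$X\le Z\le X+Y\tag{2}$$
*and the following holds. If $0<m<1$, if $\Gamma\subset(m,1]$ is a Borel set, and if $I=(i_0,i_1]$ and $J=(j_0,j_1]$ are nonempty subintervals of $(0,m]$ with $i_0\le j_0$ and $i_1\le j_1$, then*
$$\Pr(Z\in\Gamma\mid Y\in I)\le\Pr(Z\in\Gamma\mid Y\in J).\tag{3}$$

For a single Archimedean copula, this follows from the independence in (1), which in two dimensions goes back to Genest and Rivest (1993). The point is that (2) and (3) do not involve the generator, so they survive mixing and limits.

The following consequence does not involve $Z$. Suppose that $0<y_j\le m\le x_j<x_j'\le1$ for $j=1,\dots,n$, and that the intervals $\Gamma_j=(x_j,x_j'+y_j]$ are disjoint. Then every $C\in\mathcal A_2$ satisfies
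$$\sum_{j=1}^n\Pr(x_j<X\le x_j'\mid Y\le y_j)\le1.\tag{4}$$
Indeed, by (2) and (3), the $j$th term is at most $\Pr(Z\in\Gamma_j\mid Y\le m)$.

### 2.2. Approximation of elliptical copulas

An elliptical copula is the copula of an elliptically distributed vector with continuous margins. Its correlation parameters $\rho_{ij}$ are the entries of the standardized scale matrix. Neither moments nor a density are assumed.

**Theorem 1.** *Let $C$ be an $M$-dimensional elliptical copula with $0<|\rho_{ij}|<1$ for at least one pair $(i,j)$. Then there is an $\varepsilon>0$ such that*
$$\Big\|C-\sum_{r=1}^R\pi_rG_r\Big\|_\infty\ge\varepsilon$$
*for every $R$, all probability weights $\pi_r$ and all Archimedean copulas $G_r$.*

**Corollary 1.** *An elliptical copula is a uniform limit of finite mixtures of frailty copulas if and only if it is $\prod_iu_i$ or $\min_iu_i$.*

In applications, bivariate Archimedean components are often reflected, by replacing one or both of the variables $U_i$ by $1-U_i$. This does not help for the bivariate Gaussian copula $C_\rho$.

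**Proposition 2.** *Let $0<|\rho|<1$. There is no decomposition $C_\rho=\lambda G+(1-\lambda)G'$ with $\lambda\in(0,1]$, $G\in\mathcal A_2$ and $G'$ a copula. Consequently, $C_\rho$ is not a uniform limit of mixtures of Archimedean copulas and their reflections.*

### 2.3. Simple illustration: the Gaussian copula

Let $0<|\rho|<1$ and $\bar\Phi=1-\Phi$. Under $C_\rho$ we have $(X,Y)=(\bar\Phi(A),\bar\Phi(B))$, where $A=\rho B+\sqrt{1-\rho^2}\,N$ and $B,N$ are independent standard normal variables. Given $B>\tau$, the overshoot $B-\tau$ tends to zero in probability as $\tau\to\infty$. Therefore
$$\text{the law of }A-\rho\tau\text{ given }B>\tau\text{ converges to }\mathcal N(0,1-\rho^2).\tag{5}$$
Different thresholds thus send $A$ into different windows, which is what (4) forbids.

To make this precise, fix $\kappa$ and $\gamma$ with $\kappa>1$ and $\kappa|\rho|<\gamma<1$. Take $1\le h\le\sqrt t$ and thresholds $t\le t_1<\cdots<t_n\le\kappa t$ with $|\rho|(t_{j+1}-t_j)\ge2h+1$. For a bivariate copula $G$, put
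$$L(G)=\sum_{j=1}^n{\Pr}_G\Big\{\bar\Phi(\rho t_j+h)<X\le\bar\Phi(\rho t_j-h)\ \Big|\ Y\le\bar\Phi(t_j)\Big\}.\tag{6}$$

The intervals $[\rho t_j-h-1,\rho t_j+h)$ are disjoint. For large $t$ they lie in $[-\gamma t,\gamma t]$, where every interval of length one has normal probability greater than $\bar\Phi(t)$. So (4) applies with $m=\bar\Phi(t)$, and for large $t$,
$$0\le L(G)\le1\qquad\text{for all }G\in\mathcal A_2.\tag{7}$$

Now take $n=2$, $t_1=t$, $t_2=\kappa t$ and $h=\sqrt t$. By (5), both terms of $L(C_\rho)$ tend to one. Hence $C_\rho\notin\mathcal A_2$.

**Note 1.** This argument uses the light tails of the normal distribution. For a general elliptical copula, the proof of Theorem 1 first uses (3) to show that the tails would have to be light.

## 3. Asymptotic properties

Theorem 1 detects the target through its tails, and the resulting $\varepsilon$ may be small. In high dimensions the failure concerns almost all of the probability mass. We use the same symbol for a copula and its probability measure.

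**Theorem 2.** *Let $C_M$ be the $M$-dimensional Gaussian copula with all correlations equal to $\rho\in(0,1)$, or the Student copula with $\nu>0$ degrees of freedom and all correlations equal to $\rho\in[0,1)$. The parameters do not depend on $M$. Then there are Borel sets $E_M\subset[0,1]^M$ such that, as $M\to\infty$,*
$$C_M(E_M)\to1\qquad\text{and}\qquad\sup_G G(E_M)\to0.$$
*The supremum is over all $M$-dimensional Archimedean copulas and their survival copulas.*

*In particular, if $c_M$ is the density of $C_M$, then*
$$\inf\Big\|c_M-\sum_{r=1}^R\pi_rg_r\Big\|_1\to2,$$
*where the infimum is over all $R$, all probability weights and all Archimedean copula densities $g_r$.*

The number of components is unrestricted, and the generators may change with $M$. Since two densities are never more than $2$ apart in $L_1$, the limit cannot be improved.

## 4. Signed mixtures of Archimedean copulas

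A *signed mixture* is a finite sum $\sum_rw_rG_r$ with real weights that add up to one.

### 4.1. Characterization of the limits of signed mixtures

Signed mixtures of Archimedean copulas are still symmetric in their arguments, so the obstruction of Khaled and Kohn applies to them. It is the only obstruction.

**Theorem 3.** *Let $c$ be a copula density in dimension $M\ge2$. Then $c$ is an $L_1$ limit of signed mixtures of Archimedean copula densities if and only if it is exchangeable. It suffices to use frailty copulas for which $D$ takes finitely many integer values.*

The checkerboard approximations of an exchangeable copula are exchangeable. So every exchangeable copula, with or without a density, is a uniform limit of signed mixtures.

The theorem also has a consequence for ordinary mixtures. Divide each axis into $k$ equal intervals, and call the resulting $k^M$ cell probabilities the *table* of a copula. The tables of exchangeable copulas form a polytope $\mathcal T_k$.

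**Corollary 2.** *For all $k$ and $M$, the tables of finite mixtures of frailty copulas, with nonnegative weights, form a set with nonempty interior relative to $\mathcal T_k$.*

### 4.2. The size of the weights

Let $\mathcal W_\rho(\varepsilon)$ be the infimum of $\sum_r|w_r|$ over all signed mixtures of bivariate Archimedean copulas with $\|C_\rho-\sum_rw_rG_r\|_\infty\le\varepsilon$.

**Theorem 4.** *Let $0<|\rho|<1$. There are positive constants $K_1$ and $K_2$, depending only on $\rho$, such that for all sufficiently small $\varepsilon$,*
$$K_1\sqrt{\log(1/\varepsilon)}\le\mathcal W_\rho(\varepsilon)\le K_2\sqrt{\log(1/\varepsilon)}.$$

Thus no fixed allowance of negative weight is enough to approximate $C_\rho$.

**Note 2.** By taking margins, the lower bound holds in any dimension for a Gaussian copula with one correlation equal to $\rho$. The upper bound uses generators that are not completely monotone, and we do not claim it for frailty copulas.

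## 5. Conclusion

Exchangeability is the exact condition for approximation by signed mixtures of Archimedean copulas, but it is far from sufficient for ordinary mixtures. These miss every elliptical copula with a correlation outside $\{0,\pm1\}$, and they are asymptotically singular to the equicorrelated copulas of Theorem 2. This strengthens the case made by Khaled and Kohn for taking the copula of a mixture instead of mixing copulas.

Some questions remain open. When the generators need not be completely monotone, we have not classified the elliptical copulas whose correlations all lie in $\{0,\pm1\}$. We have also not found the best $\varepsilon$ in Theorem 1 or the rate of convergence in Theorem 2.

## Appendix A. Proofs

### Proof of Proposition 1

First let $C$ be Archimedean. In (1), write $\boldsymbol S=(1-S,S)$ with $S$ uniform on $(0,1)$, and put
$$X=1-\psi(\Lambda(1-S)),\qquad Y=1-\psi(\Lambda S),\qquad Z=1-\psi(\Lambda).$$
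The function $1-\psi$ is nondecreasing, concave and zero at the origin, hence subadditive. This gives (2).

The function $f(y)=\psi^{-1}(1-y)$ is increasing and convex on $[0,1)$. We have $\{Y\le y\}=\{\Lambda S\le f(y)\}$ and $\{Z>m\}=\{\Lambda>f(m)\}$. Let $k\ge0$ be continuous on $[0,1]$ and zero on $[0,m]$. Then
$$E\big[k(Z)\mathbf 1(Y\le y)\big]=f(y)\,E\big[k(Z)/\Lambda\big],\qquad0\le y\le m.$$
So the left side is a convex function of $y\in[0,m]$.

This convexity and (2) are preserved when the laws of $(X,Y,Z)$ are mixed. If a sequence of mixtures converges to $C$, pass to a subsequence along which these laws converge weakly on $[0,1]^3$. Property (2) describes a closed set, so it holds in the limit. The displayed expectations converge because $Y$ is uniform, so the convexity also holds in the limit.

Comparing the slopes of chords over $I$ and $J$ gives $E[k(Z)\mid Y\in I]\le E[k(Z)\mid Y\in J]$. As $k$ is arbitrary, (3) follows. ∎

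### Proof of Theorem 1

Bivariate margins of members of $\mathcal A_M$ belong to $\mathcal A_2$, so we may take $M=2$. Write the correlation as $\rho=\cos\alpha$ with $0<\alpha<\pi$. Then $C$ is the copula of
$$(A,B)=\big(Q\cos(\Theta+\alpha),\,Q\cos\Theta\big),$$
where $\Theta$ is a uniform angle and $Q$ is independent of $\Theta$. Continuity of the margins gives $Q>0$ almost surely.

Let $\omega\le\infty$ be the upper endpoint of the law of $Q$, and let $T(t)=\Pr(B>t)$. This function is continuous, is strictly decreasing on $(-\omega,\omega)$, and satisfies $T(-t)=1-T(t)$. We have $(X,Y)=(T(A),T(B))$. The symmetry $\Theta\mapsto-\Theta$ gives
$$\Pr(A<\rho B\mid B)=\Pr(A>\rho B\mid B)=\tfrac12.\tag{8}$$
Suppose that $C\in\mathcal A_2$, and let $Z$ be as in Proposition 1.

*Step 1: $Q$ is unbounded.* Suppose that $\omega<\infty$. Given $Y\le y$, the pair $(A,B)$ converges to $(\rho\omega,\omega)$ as $y\downarrow0$. By (2), $Z$ then converges to $x_0=T(\rho\omega)\in(0,1)$.

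Apply (3) with $m=x_0/2$, $\Gamma=(m,x_0+\eta]$, $I=(0,y]$ and $J=(0,m]$. Let $y\downarrow0$ and then $\eta\downarrow0$. We find that $X\le Z\le x_0$ almost surely on $\{Y\le m\}$. That is, $A\ge\rho\omega$ almost surely on $\{B\ge T^{-1}(m)\}$.

This is false, because the support of $(A,B)$ contains $(\omega\cos(\theta+\alpha),\omega\cos\theta)$ for small $\theta>0$. Hence $\omega=\infty$.

*Step 2: $\rho$ is positive and the tail is light.* For $0<y\le y'\le x<1$, (2) and (3) give
$$\Pr(X>x\mid Y\le y)\le\Pr(Z>x\mid Y\le y')\le\Pr(X+Y>x\mid Y\le y').\tag{9}$$
Define
$$r(t)=\Pr(A<-t\mid B>t),\qquad p=\lim_{x\uparrow1}\limsup_{y\downarrow0}\Pr(X>x\mid Y\le y).$$
For fixed $x<1$ and large $t$, the event $A<-t$ implies $X>x$. So $\limsup_{t\to\infty}r(t)\le p$.

On the other hand, (9) with $y'=T(t)$ gives, for every $t$,
$$p\le\Pr(X+Y\ge1\mid B>t)=\Pr(-A\ge B\mid B>t)=\tfrac12r(t).$$
The last equality holds because $(-A,B)$ is exchangeable and $\Pr(-A=B)=0$. The two bounds together force $p=0$ and $r(t)\to0$.

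If $\rho<0$, then (8) gives $\Pr(A<\rho t\mid B>t)\ge\frac12$, so $p\ge\frac12$. Therefore $\rho>0$.

Choose $K>1$ so large that $p_K=\Pr\{\cos\Theta>1/K,\ \cos(\Theta+\alpha)<-1/K\}$ is positive. Then
$$p_K\,T(Kt)\le p_K\Pr(Q>Kt)\le r(t)T(t),$$
so that
$$T(Kt)/T(t)\to0.\tag{10}$$

*Step 3: choice of thresholds.* Fix $b_1,b_2$ with $\rho<b_1<b_2<1$. Put $a_1=\rho b_2$ and fix $a_2\in(a_1,\rho)$. By continuity, there is an $\eta>0$ with the following two properties.

- (a) If $t>0$, $B>t$ and $Q\le(1+2\eta)t$, then $a_2t<A<b_1t$.
- (b) If $1<q\le1+2\eta$, then $\Pr(q\cos\Theta>1)\le\frac12\Pr(a_1<q\cos\Theta\le a_2)$.

Take $n$ with $(1+\eta)^n\ge K$. By (10), the product of the $n$ ratios $T((1+\eta)^{j+1}t)/T((1+\eta)^jt)$, $0\le j<n$, tends to zero. Hence $T((1+\eta)t)/T(t)\to0$ along some sequence $t\to\infty$. We restrict $t$ to this sequence. Since
$$T((1+\eta)t)\ge\Pr\{Q>(1+2\eta)t\}\,\Pr\Big\{\cos\Theta>\frac{1+\eta}{1+2\eta}\Big\},$$
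we have $\Pr\{Q>(1+2\eta)t\}=o(T(t))$. Property (a) now gives
$$\Pr(a_2t<A<b_1t\mid B>t)\to1.\tag{11}$$
Conditioning on $Q$ and using (b) gives $T(t)\le\frac12\{T(a_1t)-T(a_2t)\}+o(T(t))$. So eventually
$$T(a_2t)+T(t)\le T(a_1t).\tag{12}$$

*Step 4: the contradiction.* Put
$$m=T(b_1t),\quad\Gamma=(m,T(a_1t)],\quad I=(0,T(t)],\quad J=(T(b_2t),m].$$
By (2), (11) and (12), $\Pr(Z\in\Gamma\mid Y\in I)\to1$. By (3), $\Pr(Z\in\Gamma\mid Y\in J)\to1$.

But $Z\in\Gamma$ implies $A\ge a_1t=\rho b_2t$, and $Y\in J$ implies $B<b_2t$. Hence $\Pr(A>\rho B\mid Y\in J)\to1$, which contradicts (8). ∎

### Proof of Corollary 1

Independence is a frailty copula, and $\min_iu_i$ is a limit of Clayton copulas.

Conversely, let the elliptical copula $C$ be a limit of mixtures of frailty copulas. Rescale each frailty so that $Ee^{-D}=\frac12$. At $(\frac12,\frac12)$, each bivariate margin of a component equals $\frac14+\operatorname{Var}(e^{-D})$, and the $(i,j)$ margin of $C$ equals $\frac14+\arcsin(\rho_{ij})/(2\pi)$. So the $\rho_{ij}$, $i\neq j$, have a common value $\rho\ge0$. By Theorem 1, $\rho$ is $0$ or $1$. If $\rho=1$, then $C=\min_iu_i$.

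If $\rho=0$, the weighted average of $\operatorname{Var}(e^{-D})$ over the components tends to zero. Along any sequence of frailty copulas with $\operatorname{Var}(e^{-D})\to0$, we have $\psi(t)\to2^{-t}$, so the copulas converge uniformly to independence. By Markov's inequality, the total weight of the components at distance more than any fixed $\delta>0$ from independence tends to zero. Hence $C=\prod_iu_i$. ∎

### Proof of Proposition 2

Take $L$ as in (6) with $n=2$, $t_1=t$, $t_2=\kappa t$ and $h=\sqrt t$. If the decomposition existed, (7) would give $L(C_\rho)\le\lambda+2(1-\lambda)$. This contradicts $L(C_\rho)\to2$.

The set $\mathcal A_2$ and its three reflections are compact and convex, so the convex hull of their union is closed. If $C_\rho$ belonged to this hull, one of the four sets would receive positive weight. Undoing that reflection would give a forbidden decomposition of $C_\rho$ or of $C_{-\rho}$. ∎

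### Proof of Theorem 2

Let $H$ be the normal or the Student distribution function, as appropriate. Then $C_M$ is the law of $(H(\mu+\sigma N_i))_{i\le M}$, where the $N_i$ are independent standard normal variables and the random pair $(\mu,\sigma)$ is independent of them. In the Gaussian case, $\mu\sim\mathcal N(0,\rho)$ and $\sigma=\sqrt{1-\rho}$. In the Student case, both are multiplied by the same independent positive variable. Given $(\mu,\sigma)$, the coordinates are independent with distribution function
$$F_{\mu,\sigma}(u)=\Phi\big((H^{-1}(u)-\mu)/\sigma\big).$$

*Step 1: the sets $E_M$.* Fix a compact set $\Xi\subset\mathbb R\times(0,\infty)$, contained in the line $\sigma=\sqrt{1-\rho}$ in the Gaussian case. Let $\widehat F$ be the empirical distribution function of the $M$ coordinates of a point of the cube. Let $E_M$ be the set on which
$$\sup_{0<u<1}|\widehat F(u)-F_{\mu,\sigma}(u)|\le M^{-1/4}\quad\text{for some }(\mu,\sigma)\in\Xi.$$

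By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical distribution function of $M$ i.i.d. variables has uniform error above $M^{-1/4}$ with probability at most $2e^{-2\sqrt M}$. So $C_M(E_M)\ge\Pr\{(\mu,\sigma)\in\Xi\}-2e^{-2\sqrt M}$.

We will show that $\sup_GG(E_M)\to0$ over Archimedean $G$, for each fixed $\Xi$. The theorem then follows by letting $\Xi$ grow slowly with $M$. To include survival copulas, intersect $E_M$ with its image under $\boldsymbol u\mapsto\boldsymbol 1-\boldsymbol u$, a map that preserves $C_M$.

*Step 2: an approximate frailty.* In (1), write $S_i=\xi_i/\sum_l\xi_l$ with independent standard exponential variables $\xi_i$, and put $D=\sum_l\xi_l/\Lambda$. The coordinates are then $\psi(\xi_i/D)$. Let
$$\Delta_M=\sup_{s\ge0}\big|M^{-1}\#\{i:\xi_i\ge s\}-e^{-s}\big|.$$
Its law does not depend on $G$, and
$$\sup_{0<u<1}\big|\widehat F(u)-e^{-D\psi^{-1}(u)}\big|\le\Delta_M,\qquad\big|\psi(t)-Ee^{-Dt}\big|\le E\Delta_M.\tag{13}$$
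The second bound holds because $\psi(t)=\Pr(\xi_i\ge Dt)$ for each $i$.

*Step 3: failure would produce an atom.* Suppose that $G_M(E_M)\ge2\lambda>0$ along a subsequence, for Archimedean copulas $G_M$ with generators $\psi_M$ and variables $D_M$. Let $\mathcal D_M$ be the set of $d>0$ for which $e^{-d\psi_M^{-1}}$ is uniformly within $2M^{-1/4}$ on $(0,1)$ of some $F_{\mu,\sigma}$ with $(\mu,\sigma)\in\Xi$. By (13), $\Pr(D_M\in\mathcal D_M)\ge\lambda$ eventually.

Replacing $\psi_M$ by $\psi_M(\cdot/d)$ and $D_M$ by $D_M/d$ does not change the copula. So we may assume that $1\in\mathcal D_M$. Along a further subsequence, there is then a fixed $(\mu,\sigma)\in\Xi$ with $\psi_M^{-1}\to-\log F_{\mu,\sigma}$ pointwise on $(0,1)$. By monotonicity, with $\bar H=1-H$,
$$\psi_M(t)\to\psi_\infty(t):=\bar H\big(\sigma x(t)-\mu\big),\qquad x(t)=\bar\Phi^{-1}(e^{-t}).\tag{14}$$
Since $\psi_\infty(0+)=1$, (13) and the continuity theorem show that $D_M$ converges in law to a variable $D_\infty$ with Laplace transform $\psi_\infty$.

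Take any $d_M\in\mathcal D_M$. Every subsequence has a further subsequence along which $d_M\psi_M^{-1}\to-\log F_{\mu',\sigma'}$ for some $(\mu',\sigma')\in\Xi$. Along it, $d_M\to d\in(0,\infty)$ and $F_{\mu',\sigma'}=F_{\mu,\sigma}^d$. Equivalently, $\Phi(ax+b)=\Phi(x)^d$ for all $x$, with constants $a>0$ and $b$.

Letting $x\to\infty$ gives $\bar\Phi(ax+b)/\bar\Phi(x)\to d$, which forces $a=1$, $b=0$ and $d=1$. Thus $\mathcal D_M$ shrinks to $\{1\}$, and the portmanteau theorem gives $\Pr(D_\infty=1)\ge\lambda$.

*Step 4: there is no atom.* The Laplace transform $\psi_\infty$ is analytic and bounded on $\operatorname{Re}t>0$. By dominated convergence,
$$e^{-1}\Pr(D_\infty=1)=\lim_{v\to\infty}\frac1v\int_0^v\psi_\infty(1+is)e^{is}\,ds.$$
So it suffices to show that $\psi_\infty(1+is)\to0$ as $s\to\infty$.

We use the classical expansion (Olver et al., 2010, Section 7.12)
$$\bar\Phi(x)=\frac{e^{-x^2/2}}{x\sqrt{2\pi}}\big(1+O(|x|^{-2})\big),\qquad|x|\to\infty,\ \operatorname{Re}x\ge0.\tag{15}$$
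It gives $\bar\Phi(\sqrt{2w})=e^{-w-h(w)}$, where $h(w)=\frac12\log(4\pi w)+O(1/|w|)$ is analytic for large $|w|$ with $|\arg w|<\pi$. Cauchy's estimate gives $h'(w)=O(1/|w|)$ for $|\arg w|\le2\pi/3$.

For $\operatorname{Re}t>0$ and large $|t|$, the map $w\mapsto t-h(w)$ is therefore a contraction of the disc $|w-t|\le|t|/2$. Its fixed point $w(t)$ is analytic in $t$, is real for real $t$, and satisfies $w(t)=t-\frac12\log|t|+O(1)$. So $x(t)=\sqrt{2w(t)}$ continues the function $x$ in (14) analytically. On the line $t=1+is$,
$$x(t)\sim(1+i)\sqrt s,\qquad\operatorname{Re}w(t)=-\tfrac12\log s+O(1).$$
In both cases $\bar H$ is analytic on the right half-plane. By the identity theorem, the formula for $\psi_\infty$ in (14) holds for $\operatorname{Re}t>0$ and large $|t|$.

In the Student case, integrating the density along a horizontal ray gives $\bar H(z)=O((\operatorname{Re}z)^{-\nu})$ as $\operatorname{Re}z\to\infty$. Hence $\psi_\infty(1+is)\to0$.

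In the Gaussian case, (15) shows that $|\psi_\infty(1+is)|$ lies between two positive multiples of
$$s^{-(1-\sigma^2)/2}\exp\{\sigma\mu\operatorname{Re}x(1+is)\}.$$
Boundedness forces $\mu\le0$. Since $\sigma^2=1-\rho<1$, the expression then tends to zero. This contradicts Step 3. ∎

### Proof of Theorem 3

An $L_1$ limit of symmetric functions is symmetric, which gives necessity.

For sufficiency, call $P\in C^\infty[0,1]$ *admissible* if $P(0)=0$, $P(1)=1$ and $P'>0$ on $[0,1]$. Put
$$C_P(\boldsymbol u)=P\Big(\prod_iP^{-1}(u_i)\Big),\qquad c_P=\partial_1\cdots\partial_MC_P.$$
This is the familiar distortion of the independence copula (see Morillas, 2005), except that $c_P$ may be negative. If $P(x)=\sum_{j=1}^na_jx^j$ is admissible with all $a_j>0$, then $C_P$ is the frailty copula with $\Pr(D=j)=a_j$. Call such a $P$ *positive*.

We prove the following claim.

> If $g\in L_\infty([0,1]^M)$ and $\int gc_P=0$ for all positive $P$, then $\int gc=0$ for every exchangeable copula density $c$.

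By the Hahn–Banach theorem, the claim puts $c$ in the closed linear span of these $c_P$. The weights of the approximating combinations have sums tending to one, so they can be normalized.

We use induction on $M$. For $M=1$ the claim is trivial, because $c=c_P=1$. Let $M\ge2$. Averaging over permutations, we may assume that $g$ is symmetric. Steps 1 to 4 show that $\partial_1\cdots\partial_Mg=0$, and Step 5 completes the induction.

*Step 1: $\int gc_P=0$ for every admissible $P$.* The admissible polynomials of degree at most $n$ form a convex, relatively open subset of the affine space $\{P(0)=0,\ P(1)=1\}$. On this set, $P\mapsto\int gc_P$ is real analytic, by the analytic inverse function theorem and the compactness of the cube. It vanishes on the nonempty open subset of positive polynomials, so it vanishes identically.

Every admissible $P$ is a $C^M$ limit of admissible polynomials, and the corresponding functions $c_P$ converge uniformly. This proves the step.

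*Step 2: a variational identity.* Use the coordinates $s_i=-\log u_i$. Write $|\boldsymbol s|$ for the sum of the coordinates of $\boldsymbol s$, and $\boldsymbol s_{-i}$ for $\boldsymbol s$ with its $i$th coordinate removed. For a function $V(\boldsymbol s)$ that is smooth on the closed cube as a function of $\boldsymbol u$, put
$$\ell(V)=\int g\,\partial_{u_1}\cdots\partial_{u_M}V\,d\boldsymbol u.$$
The functions to which we apply $\ell$ are jointly smooth in $\boldsymbol u$ and their parameters, so we may differentiate under $\ell$.

Fix $a>0$. Let $p\in C_c^\infty(0,a)$ satisfy $|p'|<1$, and let $q\in C_c^\infty(a,\infty)$. Put
$$F(s)=s+p(s),\qquad\Psi_\delta(t)=e^{-F^{-1}(t)}+\delta q(t),\qquad F_\delta(s)=\Psi_\delta^{-1}(e^{-s}).$$
For small $|\delta|$, the function $x\mapsto\Psi_\delta(-\log x)$ is admissible. So Step 1 gives $\ell\big(\Psi_\delta(\sum_iF_\delta(s_i))\big)=0$.

We have $F_\delta=F$ on $[0,a]$. On $[a,\infty)$ we have $F(s)=s$ and $\Psi_0(t)=e^{-t}$. Hence $\partial_\delta F_\delta(s)=e^sq(s)$ at $\delta=0$. Moreover, $q(s_i)\ne0$ implies $\sum_lF(s_l)>a$. Differentiating at $\delta=0$ therefore gives
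$$\ell\Big(q\big(\textstyle\sum_iF(s_i)\big)\Big)=\ell\Big(\sum_iq(s_i)\exp\big\{-\textstyle\sum_{l\ne i}F(s_l)\big\}\Big).$$

Write $[p](\boldsymbol s)=\sum_ip(s_i)$ for a vector $\boldsymbol s$ of any length. Replace $p$ by $\sum_{j=1}^k\epsilon_jp_j$, and differentiate once in each $\epsilon_j$ at zero. For arbitrary $p_j\in C_c^\infty(0,a)$ and $f=[p_1]\cdots[p_k]$, we obtain
$$\ell\big(q^{(k)}(|\boldsymbol s|)f(\boldsymbol s)\big)=(-1)^k\,\ell\Big(\sum_iq(s_i)e^{-|\boldsymbol s_{-i}|}f(\boldsymbol s_{-i})\Big).\tag{16}$$
The left side evaluates $f$ on $M$ variables and the right side on $M-1$ variables. The next two steps exploit this mismatch.

*Step 3: algebraic form of the identity.* Let $\mathcal S$ be the symmetric algebra of the vector space $C_c^\infty(0,a)$. Its elements are formal polynomials in symbols $[p]$ that depend linearly on $p$. For $f\in\mathcal S$, define two distributions on $(a,\infty)$ by
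$$\langle T_1f,q\rangle=\ell\big(q(|\boldsymbol s|)f(\boldsymbol s)\big),\qquad\langle T_2f,q\rangle=\ell\Big(\sum_iq(s_i)e^{-|\boldsymbol s_{-i}|}f(\boldsymbol s_{-i})\Big).$$
Identity (16) says that $T_2f=\partial^kT_1f$ when $f$ is homogeneous of degree $k$.

The space $\mathcal D'$ of distributions on $(a,\infty)$ is an $\mathbb R[z]$-module, with $z$ acting as $\partial$. Let $\mathbb K=\mathbb R(z)$ be the field of rational functions, and put $\mathcal V=\mathbb K\otimes_{\mathbb R[z]}\mathcal D'$. A distribution has image zero in $\mathcal V$ exactly when it solves a nontrivial homogeneous linear differential equation with constant coefficients. In that case it is a real analytic function.

Extend $T_1$ and $T_2$ to $\mathbb K$-linear maps from $\mathcal S_{\mathbb K}=\mathbb K\otimes_{\mathbb R}\mathcal S$ to $\mathcal V$. Let $\theta$ be the $\mathbb K$-algebra automorphism with $\theta[p]=z[p]$. Then $T_2=T_1\circ\theta$.

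Let $\mathcal I_n$ be the $\mathbb K$-span of those $f\in\mathcal S$ that vanish identically when evaluated on $n$ variables. It is an ideal. By their definitions, $T_1$ vanishes on $\mathcal I_M$ and $T_2$ vanishes on $\mathcal I_{M-1}$. Hence $T_1$ vanishes on the ideal
$$\mathcal J=\mathcal I_M+\theta(\mathcal I_{M-1}).$$

*Step 4: $\partial_1\cdots\partial_Mg=0$.* Let $\mathfrak m$ be the ideal generated by all the $[p]$. We first show that $\mathfrak m\subset\mathcal J$. Consider the formal power series
$$E_p(x)=\exp\Big\{\sum_{j\ge1}(-1)^{j-1}[p^j]\,x^j/j\Big\}.$$
Evaluated on $n$ variables, it equals $\prod_{i\le n}(1+xp(s_i))$. So its coefficients of degree above $n$ lie in $\mathcal I_n$.

Modulo $\mathcal J$, the series $E=E_p$ and $\widetilde E=\theta E_p$ are therefore polynomials of degrees at most $M$ and $M-1$. They have constant term one, and
$$E\widetilde E'=zE'\widetilde E.\tag{17}$$

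Regard (17) as a system of polynomial equations in the remaining $2M-1$ coefficients. Over an algebraic closure of $\mathbb K$, every solution has $E=1$. Indeed, suppose that $E$ has a root of multiplicity $j\ge1$, at which $\widetilde E$ has multiplicity $j'\ge0$. Comparing residues in $\widetilde E'/\widetilde E=zE'/E$ gives $j'=zj$. This is impossible, because $z$ is an indeterminate.

The coefficient of $x$ in $E_p$ is $[p]$. By Hilbert's Nullstellensatz, there is an $N$, depending only on $M$, such that $[p]^N\in\mathcal J$ for all $p$. Polarization gives $\mathfrak m^N\subset\mathcal J$.

Next, the coefficient of $x^{M+1}$ in $E_p$ lies in $\mathcal J$, and it equals $(-1)^M[p^{M+1}]/(M+1)$ modulo $\mathfrak m^2$. Polarization gives $[p_1\cdots p_{M+1}]\in\mathcal J+\mathfrak m^2$. Every test function is such a product, since it equals itself times $M$ copies of a cutoff function. So $\mathfrak m\subset\mathcal J+\mathfrak m^2$. Iterating gives $\mathfrak m\subset\mathcal J+\mathfrak m^N=\mathcal J$.

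It follows that the distribution $T_1f$ is real analytic for every $f\in\mathcal S$ without constant term. Take $f$ to be the coefficient of $x^M$ in $E_p$, so that $f(\boldsymbol s)=\prod_{i\le M}p(s_i)$. Then $T_1f$ vanishes on $(Ma,\infty)$, and hence on all of $(a,\infty)$. Polarizing in $p$ and using the symmetry of $g$, we get
$$\ell\Big(q(|\boldsymbol s|)\prod_ip_i(s_i)\Big)=0\qquad\text{for all }q\in C_c^\infty(a,\infty),\ p_i\in C_c^\infty(0,a).$$

Now fix $\boldsymbol s^0\in(0,\infty)^M$. Since $M\ge2$, we can choose $a$ with $\max_is_i^0<a<|\boldsymbol s^0|$, and take $q=1$ near $|\boldsymbol s^0|$. Then $\ell(\prod_ip_i(s_i))=0$ whenever each $p_i$ is supported near $s_i^0$. Products span a dense set of test functions, and $\boldsymbol s^0$ is arbitrary. So $\partial_1\cdots\partial_Mg=0$ on $(0,1)^M$ in the sense of distributions.

*Step 5: induction.* Derivatives of test functions are dense among the functions in $L_1(0,1)$ with integral zero. So $g$ is orthogonal to every product of $M$ such functions, one in each coordinate.

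Let $\mathsf E_i$ denote integration over $u_i$. We have shown that $\prod_i(\mathrm{Id}-\mathsf E_i)g=0$. Expanding the product gives $g(\boldsymbol u)=\sum_ih_i(\boldsymbol u_{-i})$ with bounded $h_i$.

Put $h=\sum_ih_i$, a function of $M-1$ variables. For an exchangeable density $c$ with $(M-1)$-dimensional margin $c'$, we have $\int gc=\int hc'$. For positive $P$, the margin of $c_P$ is the $(M-1)$-dimensional $c_P$. So $h$ satisfies the hypothesis of the claim in dimension $M-1$, and the induction hypothesis gives $\int gc=0$. ∎

### Proof of Corollary 2

Each table in $\mathcal T_k$ is the table of an exchangeable checkerboard density. By Theorem 3, it lies in the closure of the affine hull of the tables of frailty copulas. This hull is finite dimensional, hence closed, so it equals the affine hull of $\mathcal T_k$. A nonempty finite dimensional convex set has nonempty interior in its affine hull. ∎

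### Proof of Theorem 4

*Lower bound.* Define $t$ by $\bar\Phi(\kappa t)=\sqrt\varepsilon$, so that $t$ has order $\sqrt{\log(1/\varepsilon)}$. In (6), take $h=1$ and thresholds spaced $3/|\rho|$ apart throughout $[t,\kappa t]$. Their number $n$ has order $t$.

By (5), there is a $\beta>0$, depending only on $\rho$, such that $L(C_\rho)\ge\beta n$ for large $t$.

Each term of $L(G)$ is a signed sum of four values of $G$, divided by $\bar\Phi(t_j)\ge\sqrt\varepsilon$. So $L$ extends to a linear functional of norm at most $4n/\sqrt\varepsilon$. If $\|C_\rho-\sum_rw_rG_r\|_\infty\le\varepsilon$, then (7) gives
$$\sum_r|w_r|\ge L\Big(\sum_rw_rG_r\Big)\ge n(\beta-4\sqrt\varepsilon).$$

*Upper bound.* Let $C^+(u,v)=\min(u,v)$. For $0\le a<b\le1$, let $W_{a,b}$ equal $\max(a,u+v-b)$ on $[a,b]^2$ and $C^+$ elsewhere. This is an ordinal sum of the lower Fréchet bound, and
$$C^+(u,v)-W_{a,b}(u,v)=\{\min(u-a,b-v)\}_+,\qquad u\le v.\tag{18}$$
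The copulas $C^+$ and $W_{a,b}$ are associative. Every associative bivariate copula is a uniform limit of Archimedean copulas (Klement, Mesiar and Pap, 2001).

Put $\delta=\varepsilon/16$. Let $\chi$ be a smooth function that is zero outside $[\delta,1-\delta]$, one on $[2\delta,1-2\delta]$, and monotone on each of the two remaining intervals. With $c_\rho$ the density of $C_\rho$, put
$$\tilde c(u,v)=c_\rho(u,v)\chi(u)\chi(v),\qquad w=(\partial_u-\partial_v)\tilde c,$$
both extended by zero outside the square. Then $\tilde c(x,y)=\int_0^\infty w(x-s,y+s)\,ds$. By Fubini's theorem, for $u\le v$,
$$\iint_{x\le u,\ y>v}\tilde c(x,y)\,dx\,dy=\iint_{a<b}w(a,b)\{\min(u-a,b-v)\}_+\,da\,db.$$

With $c_\rho$ in place of $\tilde c$, the left side would equal $C^+(u,v)-C_\rho(u,v)$. Also $\|c_\rho-\tilde c\|_1\le8\delta$, because the margins are uniform. By (18) and symmetry,
$$\Big\|C_\rho-C^+-\iint_{a<b}w(a,b)\,(W_{a,b}-C^+)\,da\,db\Big\|_\infty\le\frac\varepsilon2.$$

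The map $(a,b)\mapsto W_{a,b}$ is uniformly continuous. Replace the integral by a finite sum over a fine partition, weighting each cell by the integral of $w$ over it. Then replace each copula by a sufficiently close Archimedean one. The weights add up to one, and we obtain $\mathcal W_\rho(\varepsilon)\le1+2\iint_{a<b}|w|$.

It remains to bound this integral. On the normal scale, $c_\rho(u,\cdot)$ is the density of $\mathcal N(\rho\Phi^{-1}(u),1-\rho^2)$. Therefore
$$\int_0^1|\partial_uc_\rho(u,v)|\,dv=k_\rho\,\frac{d}{du}\Phi^{-1}(u),\qquad k_\rho=|\rho|\sqrt{\frac{2}{\pi(1-\rho^2)}}.$$
Using the symmetry of $\tilde c$ and $\int|\chi'|=2$, we get
$$\iint_{a<b}|w|\le\iint_{[0,1]^2}|\partial_u\tilde c|\le2+2k_\rho\Phi^{-1}(1-\delta)\le2+2k_\rho\sqrt{2\log(16/\varepsilon)}.$$
This proves the upper bound. ∎
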